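# Multi-Player Bandits: How Long Must Musical Chairs Last?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Musical Chairs subroutine of Rosenski, Shamir and Szlak, $N$ anonymous players settle on $N$ arms using only collision feedback. It takes $\Theta(N)$ rounds. We determine the cost of the best possible such procedure. We give an algorithm that seats everyone in $O(\log N)$ rounds with $O(N)$ total regret, using no spare arm and never moving a seated player. We prove that both bounds are optimal, even with shared randomness and any number of spare arms. When $N$ is unknown and there are $K$ arms, the players can count and rank themselves in $O(\log K+\log(1/\delta)/\log K)$ rounds with probability $1-\delta$. Finally, for fixed $K$, the least failure probability of ranking in $t$ rounds is $K^{-t+o(t)}$.

## 1 Introduction

In a multi-player bandit game, knowing the best arms is not enough. The players must also divide these arms among themselves, although they have no names and notice each other only by colliding. Rosenski, Shamir and Szlak [1] solved this with Musical Chairs (MC): try random good arms, and keep the first one on which you are alone. Many later algorithms begin with this rule or a variant of it.

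MC is slow at the end, when the last player searches blindly for the last chair. We ask whether this belongs to the rule or to the task. Our answers are as follows.

- The Tree Musical Chairs (TMC) algorithm seats $N$ players on $N$ arms in $O(\log N)$ rounds with $O(N)$ regret (Theorem 1). MC needs $\Omega(N)$ rounds and $\Omega(N\log N)$ regret (Proposition 1).
- Every algorithm needs $\Omega(\log N)$ rounds and $\Omega(N)$ regret (Theorem 4).
- When $N$ is unknown, the Roll Call (RC) algorithm finds $N$ and assigns ranks in $O(\log K+\log(1/\delta)/\log K)$ rounds (Theorem 2). This is optimal when $N\ge K^{\Omega(1)}$. The estimator of [1] uses $\Theta(K^2\log(1/\delta))$ rounds to find $N$ alone.
- The optimal error exponent of ranking is exactly $\ln K$, for all $2\le N\le K$ (Theorems 3 and 4).

Section 2 fixes the model and Section 3 presents the algorithms. Section 4 gives the lower bounds, and Section 5 discusses limitations. Proofs are in Appendix A.

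### Related Work

The analysis in [1] bounds the regret of MC by $2e^2N^2$. Chakraborty et al. [2] prove $O(N)$ expected seating time, again with $O(N^2)$ regret. Boursier and Perchet [3] and Wang et al. [4] count and rank the players, and use collisions to transmit bits, as we also do. Their initializations take $\Omega(K)$ rounds; see the survey [5].

Zhang, Combes and Yang [6] study the error exponent of ranking over general channels, for a fixed number of players. Collision feedback is their noiseless bandit channel with unit means. For this channel they find the exponent for two players on two arms, and improve on MC for three. They leave the dependence on the number of players open, and Theorem 3 settles it for this channel. The easy converse in Theorem 4(b) is an instance of their common-output argument.

Seating is a form of tight renaming. For shared memory, Alistarh et al. [7] rename by sampling arrays of decreasing size, and by traversing a sorting network. RC borrows the second idea directly. That idea suffices for logarithmic time in our model, but costs $\Theta(N\log N)$ regret. The lower bound in [7] concerns asynchronous algorithms that adapt to an unknown number of participants. Ours holds when all players start together and know $N$.

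TMC uses an occupied chair to certify that a subtree is full, as progress trees do for completed tasks [8]. Its analysis applies a witness-tree argument to a recursion familiar from parking on trees [9]. Our lower bound starts from influence counting in the style of [10], and its use of squared sensitivities is inspired by Khrapchenko's bound for formulas [11].

## 2 Setting

There are $K$ commonly labelled arms and $N$ players, with $2\le N\le K$. The players start together and run the same algorithm with independent private randomness. In every round each player must pull one arm. She learns whether she collided, and receives a reward only if she did not. We write $\log$ for $\log_2$.

In the **seating** problem, the players know $N$ and a set of $N$ arms, called *chairs*. A player is *served* in a round if she is alone on a chair. Let $B_t$ be the number of players not served in round $t$. The seating time and the regret are
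$$\tau=\min\{t: B_s=0\text{ for all }s\ge t\},\qquad R=\sum_{t\ge1}B_t .$$
Suppose the mean rewards are $1\ge\mu_1\ge\dots\ge\mu_K\ge\mu_{K+1}:=0$ and the chairs are the top $N$ arms. Then the usual bandit regret lies between $(\mu_N-\mu_{N+1})R$ and $R$.

In the **ranking** problem, the players know only $K$, and their outputs must be $1,\dots,N$ in some order. Ranking in $t$ rounds gives seating with $\tau\le t+1$.

## 3 Algorithms and Analysis

Both algorithms designate one arm as the *bench*, which a player pulls whenever she has no other instruction. Given $w$ further unoccupied arms, $\lceil M/w\rceil$ rounds simulate one *virtual round* with $M$ *virtual arms*, each a pair (arm, round). In a virtual round, a player may pull one virtual arm or stay idle.

A *ticket game* is MC played on virtual arms, called tickets. In each virtual round, every ticket holder pulls her ticket. Every other participant pulls a uniformly random ticket, and acquires it if she is alone.

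### 3.1 The Tree Musical Chairs (TMC) Algorithm

We arrange the chairs in a tree, and allow a player to sit only when all chairs below hers are taken. A free chair then leads to the remaining vacancies below it. The players can therefore search smaller and smaller levels without losing any vacancy.

Number the chairs $0,\dots,N-1$, with chair $0$ as the bench. The others form a binary tree in which $v$ has children $2v$ and $2v+1$, when these exist. Level $d$ consists of the chairs in $[2^d,2^{d+1})$. The last complete level is $D=\lfloor\log N\rfloor-1$.

Let $m_0=2^{d_0}$ be the least power of two that is at least $3\log N$. We assume that $N$ is large enough that $m_0\ge16$ and $d_0\le D$. For the finitely many other $N$, we run MC.

Each player is *standing* (initially), *walking* or *seated*. A seated player pulls her chair forever, and that chair is *taken*.

> **Subroutine: Step** (five rounds)
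>
> *Entry round.* A standing player told to *try* chair $v$ pulls it. If she is alone, she *enters* at $v$, becoming a walker located at $v$.
>
> *Two moves, of two rounds each.* In a move, a walker located at $v$ pulls $2v$ and then $2v+1$, using the bench in place of a missing child. If she was alone on a child, she relocates to the first such child. Otherwise she sits on $v$.

> **Algorithm: TMC** ($L$ is an absolute constant)
>
> 1. For $d=D,D-1,\dots,d_0$, run *stage $d$*. It has $L$ steps, in each of which every standing player tries a uniformly random chair of level $d$. After the last stage, run $D+2$ steps without tries.
> 2. The standing players play a ticket game for $\lceil3\log N\rceil$ virtual rounds, with $4m_0$ tickets simulated on chairs $1,\dots,m_0-1$.
> 3. Run $4m_0$ steps. In the $i$th, the holder of ticket $i$ tries chair $1$, and sits on the bench if she collides. Then run $D+2$ steps without tries.
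> 4. Anyone still standing runs MC on all $N$ chairs.

### 3.2 Analysis of the TMC Algorithm

**Theorem 1.** *There is an absolute constant $C$ such that, with probability at least $1-2N^{-2}$, TMC has $\tau\le C\log N$ and $R\le CN$. Moreover, $\mathbb E\tau\le C\log N$ and $\mathbb ER\le CN$.*

After the learning phase of [1], the players agree on the set of top arms and can number it by label. Using TMC there replaces the term $2e^2N^2$ in [1, Theorem 1] by $O(N)$.

The theorem rests on three lemmas. The first says that walkers do not disturb each other.

**Lemma 1.** *The following hold throughout phases 1–3.*

1. *A try at $v$ succeeds exactly when $v$ is not taken and nobody else tries it in that round.*
2. *A player who enters at a chair $v$ of level $d$ sits within $D+2-d$ moves, on a chair of her own in the subtree of $v$.*
3. *All descendants of a taken tree chair are taken.*

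The second says that a constant number of steps per level keeps the number of standing players within a constant factor of the level's size.

**Lemma 2.** *For a suitable $L$, with probability at least $1-N^{-2}$, every stage $d$ ends with at most $2^{d+1}$ players standing.*

The third deals with the last $O(\log N)$ players.

**Lemma 3.** *Given the event of Lemma 2, everyone is seated by the end of phase 3 with probability at least $1-N^{-2}$.*

### 3.3 The Roll Call (RC) Algorithm

Now let $N$ be unknown. A virtual round with $O(K)$ virtual arms takes $O(1)$ rounds. To receive a bit, a player pulls an agreed virtual arm. The sender pulls it to send $1$ and stays idle to send $0$.

> **Algorithm: RC.** Repeat the following block, whose length depends only on $K$.
>
> 1. Play a ticket game with $16K$ tickets for $3\lceil\log K\rceil$ virtual rounds. Those without a ticket play a second such game, with new tickets. A ticket serves as a *name* in $\{1,\dots,32K\}$.
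> 2. The named players, say $n$ of them, obtain ranks $1,\dots,n$ (Lemma 5).
> 3. Each rank $i+1$ sends a $1$ to rank $i$, first for odd $i$ and then for even $i$. Thus rank $n$ learns that she is last. She then pulls a virtual arm that all unnamed players also pull.
> 4. She sends rank $1$ the number $n$ if she was alone, and $0$ otherwise. Rank $1$ broadcasts it (Lemma 6). Players who receive a nonzero number stop.

### 3.4 Analysis of the RC Algorithm

**Theorem 2.** *Under RC all players stop in the same round, knowing $N$ and holding the ranks $1,\dots,N$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ this takes*
$$O\!\left(\log K+\frac{\log(1/\delta)}{\log K}\right)$$
*rounds.*

Only the first part of a block is random.

**Lemma 4.** *A block leaves some player unnamed with probability at most $K^{-\log K}$.*

The other parts adapt standard tools to collision feedback.

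**Lemma 5** (after [7]). *Any $n$ players with distinct names in $\{1,\dots,M\}$ can obtain the ranks $1,\dots,n$, without knowing $n$, in $O(\log M)$ virtual rounds with $M$ virtual arms.*

**Lemma 6.** *Players with ranks $1,\dots,n$, where $n\le K$, can do either of the following in $O(\log K)$ rounds:*

1. *broadcast $O(\log K)$ bits from rank $1$;*
2. *given one integer in $[0,K]$ per player, let each player learn the total and the sum over her predecessors in a fixed order.*

These tools also shorten the whole static bandit game.

**Corollary 1.** *Let $N<K$ be unknown, let rewards lie in $[0,1]$, and let $\mu_N-\mu_{N+1}\ge\epsilon$ for a known $\epsilon>0$. There is an algorithm that, with probability at least $1-\delta$, incurs no regret after round*
$$O\!\left(\frac{K}{N\epsilon^2}\log\frac K\delta\right).$$

For $N=\Theta(K)$ this is logarithmic in $K$. The learning phase of [1] lasts $\Theta(K\epsilon^{-2}\log(K/\delta)+K^2\log(1/\delta))$ rounds.

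For very small $\delta$, a different naming rule gives the exact constant in the second term of Theorem 2.

**Theorem 3.** *Fix $K\ge2$. There are $t$-round ranking algorithms that fail with probability at most $K^{-t+o(t)}$ as $t\to\infty$, for every $N\le K$.*

The reason is that no group of players is harder to split than a pair.

**Lemma 7.** *Let $k$ players pull independent uniformly random arms among $K\ge2$. If $1\le k<K$, the probability that nobody is alone on a non-bench arm is at most $1/K$. If $k=K$, the probability that nobody is alone on any arm is at most $1/K$.*

## 4 Comparison to Other Algorithms

### 4.1 Musical Chairs

A sharper analysis of MC could not give the bounds above. Let $H_N$ be the $N$th harmonic number.

**Proposition 1.** *MC satisfies $\Pr(\tau>t)\ge(1-1/N)^t$, so $\mathbb E\tau\ge N$. It also satisfies $\mathbb ER\ge(N-1)H_N-N$.*

### 4.2 Arbitrary Algorithms

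**Theorem 4.** *Consider any seating algorithm. It may use all $K\ge N$ arms, the observed rewards, and shared randomness. For every $t\ge1$:*

*(a) We have $\mathbb EB_t\ge147^{-t}N-3^t\sqrt N$. With probability at least $1-\exp(-N^{1/3}/2)$,*
$$B_t\ge147^{-t}N-2\cdot3^tN^{2/3}.$$

*(b) We have $\Pr(\tau>t)\ge K^{-t}$.*

Taking $t=1$ gives $\mathbb ER=\Omega(N)$. Taking $t=\lfloor(\log N)/27\rfloor$ gives, for large $N$, that $\tau>(\log N)/27$ except with probability $\exp(-N^{1/3}/2)$. So both bounds of Theorem 1 are optimal. Since ranking implies seating, Theorem 2 is optimal for $N\ge K^{\Omega(1)}$ and $\delta\le1/2$, and the exponent in Theorem 3 is exact.

To prove (a), fix $2N$ deterministic strategies. For $x\in\{0,1\}^{2N}$, run the game with the players $p$ such that $x_p=1$. The *state* $h_p^t(x)$ is the string of $p$'s first $t$ collision indicators, or $\bot$ if she is absent. Write $x^i$ for $x$ with coordinate $i$ flipped, and set
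$$S_p^t(x)=\{i:h_p^t(x)\ne h_p^t(x^i)\}.$$

One player cannot affect many others quickly.

**Lemma 8.** *In any population, adding or removing one player changes at most $3^t$ states at time $t$.*

This alone is not enough, because one player can be affected by many: a single collision-free pull says something about everyone else. The main step shows that such dependence is rare on average. For a chair $a$ that is empty in round $t+1$ under $x$, let $e_a^t(x)$ count the $i$ for which it is nonempty in that round under $x^i$. For other chairs set $e_a^t(x)=0$.

**Lemma 9.** *For uniformly random $x$,*
$$\mathbb E\sum_p|S_p^t(x)|^2\le2N\cdot147^t,\qquad \mathbb E\sum_ae_a^t(x)^2\le37\cdot2N\cdot147^t .$$

Removing a player must either empty a chair or affect an unserved player. By Lemma 9, these effects cannot concentrate on a few chairs and players. Hence many players are unserved.

## 5 Discussion

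Seating has optimal time $\Theta(\log N)$ and optimal regret $\Theta(N)$, and one algorithm attains both. The main change from MC is that a player who finds a free chair first looks for one that others would have more trouble finding.

Our algorithms need more than MC does. They use common arm labels, and they read information from deliberate collisions. We have not optimized the constants, which are large, so we make no claim about small $N$.

Two questions remain. Is logarithmic time possible when each player labels the arms differently? Must every algorithm in which a player keeps the first free chair she finds have regret $\Omega(N\log N)$?

## A Proofs

We rely on three published results.

**Bounded differences** [12]. If $f$ is a function of $n$ independent variables, and changing one variable changes $f$ by at most $c$, then $\Pr(f\le\mathbb Ef-\lambda)\le\exp(-2\lambda^2/(nc^2))$. This includes Hoeffding's inequality.

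**Sorting networks** [13]. For every $M$ there is a network on $M$ wires, consisting of $O(\log M)$ layers of disjoint comparators, that sorts every input into decreasing order.

**Empty bins** [14]. When balls are thrown independently, the indicators that bins are empty are negatively associated. In particular, suppose that $Y$ counts the empty bins among $u$ given bins, each empty with probability $p$. Then $\mathbb Ez^Y\le(1-p+pz)^u$ for $z\in[0,1]$.

### A.1 TMC Algorithm Proofs

#### A.1.1 Proof of Lemma 1

In an entry round, tree chairs are pulled only by seated players and by players making a try. This gives part 1.

Consider two walkers at the start of a move. If they entered in the same step, they are at different chairs of the same level. Otherwise they are at least two levels apart, because entry levels never increase and the earlier walker has made at least two more moves. Hence walkers never pull the same tree chair, and a walker collides on a child exactly when it is taken.

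We claim that a walker's location is not taken at the start of any move. At entry this follows from part 1. If she relocates to a child $c$, then $c$ was not taken during that move. It could become taken at the end of the move only through a walker who began the move at $c$. That walker would have been exactly one level below her, which is impossible.

So a walker sits on a previously untaken chair whose children are all taken. She descends one level per move, and no level exceeds $D+1$. Parts 2 and 3 follow. Phase 2 causes no interference, since it uses only the bench and levels less than $d_0$, where nobody has entered. ∎

#### A.1.2 Proof of Lemma 2

**A single step.** Let $m\ge16$ be a power of two, and let $u\in[m,4m]$ players try uniformly random chairs among $m$. For a set $S$ of these chairs, let $Y$ count those tried by exactly one player. We claim that
$$\mathbb Ee^{-Y}\le e^{-\gamma|S|},\qquad\gamma=e^{-7}/8.\tag{1}$$

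Examine $\lceil|S|/4\rceil\le m/4$ chairs of $S$ in turn. For each, ask the players not yet located, one at a time, whether they tried it, and stop at the second "yes". Each chair locates at most two players, so at least $m/2$ always remain unlocated.

When we begin a new chair, the unlocated players are independent given the answers so far. Each is uniform on a set that contains all unexamined chairs. So each tries the new chair with probability between $1/m$ and $4/(3m)$. The conditional probability that exactly one does is at least
$$\frac m2\cdot\frac1m\Big(1-\frac4{3m}\Big)^{4m}\ge e^{-7}.$$
Thus $\mathbb Ee^{-Y}\le(1-e^{-7}/2)^{|S|/4}$, which proves (1).

**Vacancies.** For a chair $v$ in levels $d_0,\dots,D$, let $X_v$ be the size of its subtree minus the number of players who enter at chairs of that subtree. Lemma 1 gives $X_v\ge0$. Let $V_d$ be the sum of $X_v$ over level $d$.

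There are $N-2^d$ chairs in levels $d$ and deeper. So stage $d$ ends with exactly $2^d+V_d$ players standing. Say that stage $d$ *fails* if $V_d>2^d$. If no earlier stage has failed, between $2^d$ and $2^{d+2}$ players are standing throughout stage $d$, and (1) applies. For the first stage this uses $N<2^{D+2}$.

Let $F_v$ count the steps in which exactly one player tries $v$. If $v$ is taken during its stage, its subtree is full of players who entered inside it, so $X_v=0$. Therefore, if $X_v>0$, all these $F_v$ tries succeed. A subtree rooted at level $D$ has at most three chairs, and so
$$X_v>0\quad\Longrightarrow\quad X_v\le3-F_v+\sum_cX_c,\tag{2}$$
where $c$ ranges over the children of $v$ in levels at most $D$.

**A witness for failure.** Suppose that $d$ is the first stage to fail, and put $m=2^d$. Let $W$ consist of the chairs $v$ in levels $d,\dots,D$ such that $X$ is positive on the whole path from $v$ up to level $d$. Summing (2) over $W$ and cancelling gives
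$$m<V_d\le3|W|-\sum_{v\in W}F_v .$$
Hence $|W|>m/3$ and $\sum_{v\in W}F_v\le3|W|$.

Fix a candidate set $W$ of size $w$, and let $G$ be the event that no stage before stage $d$ fails. Applying (1) conditionally, step by step, gives
$$\mathbb E\Big[\mathbf 1_G\exp\Big(-\sum_{v\in W}F_v\Big)\Big]\le e^{-\gamma Lw}.$$
By Markov's inequality, this candidate is the witness with probability at most $e^{(3-\gamma L)w}$.

A candidate can be described in breadth-first order by one bit for each chair of level $d$ and two bits for each member. So there are at most $2^{m+2w}\le32^w$ candidates of size $w>m/3$. With $L=\lceil11/\gamma\rceil$, stage $d$ is the first to fail with probability at most
$$\sum_{w>m/3}(32e^{-8})^w\le\sum_{w>m/3}e^{-4w}\le e^{-m}.$$
Summing over $m=m_0,2m_0,\dots$ gives at most $2e^{-m_0}\le N^{-2}$. ∎

#### A.1.3 Proof of Lemma 3

At most $2m_0$ players compete for $4m_0$ tickets. In each virtual round, a player without a ticket acquires one with conditional probability at least $1/2$. So everyone gets a ticket except with probability $N\cdot N^{-3}$.

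Each holder then tries the root in a step of her own. If she enters, she sits by Lemma 1. If she collides, the root is taken, and hence so are all $N-1$ tree chairs. She is then the only remaining player, and the bench is hers. ∎

#### A.1.4 Proof of Theorem 1

Phases 1–3 last $O(\log N)$ rounds. A seated player can collide only with an unseated one, so $B_t$ is at most twice the number of unseated players.

Assume the events of Lemmas 2 and 3. At most $2^{d+2}$ players stand during stage $d$, and those who enter there walk for $O(D+2-d)$ rounds. At most $2m_0$ players are standing after the last stage. Therefore
$$R=O\Big(\sum_{d\le D}2^d(L+D+2-d)+m_0\log N\Big)=O(N).$$

Otherwise, phases 1–3 cost $O(N\log N)$. In each round of phase 4, a standing player sits with probability at least $1/N$, since the other players leave some chair unpulled. So phase 4 has conditional expected length at most $N^2$ and expected regret at most $2N^2$. This case has probability at most $2N^{-2}$, so it adds $O(1)$ to both expectations. ∎

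### A.2 RC Algorithm Proofs

#### A.2.1 Proof of Lemma 4

Let $k=\lceil\sqrt K\rceil$, and fix a set $J$ of $k$ players without tickets. In a virtual round of the first game, reveal the pulls outside $J$, and then those in $J$ one at a time. Each member of $J$ repeats an already revealed pull with conditional probability at most $1/16$.

If all of $J$ collide, every non-repeater is followed on her ticket by a repeater. So at least $k/2$ members repeat, which has probability at most $2^k16^{-k/2}=2^{-k}$. Hence the first game leaves $k$ or more players unnamed with probability at most $K^k2^{-3k\log K}=K^{-2k}$.

Otherwise fewer than $\sqrt K$ players enter the second game. One of them remains unnamed with probability at most $\sqrt K(16\sqrt K)^{-3\log K}$. Each of the two bounds is at most $K^{-\log K}/2$; for the first, use $2k\ge1+\log K$. ∎

#### A.2.2 Proof of Lemma 5

Each player starts on the wire of a sorting network given by her name. Occupied wires carry $1$ and the others carry $0$. In each layer, assign a virtual arm to each comparator, and let the players on its two wires pull it.

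A player who collides keeps her wire. A player who is alone takes the wire that receives the larger value. This simulates the comparator, so the players finish on wires $1,\dots,n$. ∎

#### A.2.3 Proof of Lemma 6

We use standard bit-serial pipelining [15]. Make ranks $2i$ and $2i+1$ the children of rank $i$. Split the edges into four matchings, according to left or right child and the parity of the parent's level. Then one bit can cross every edge in each direction in $O(1)$ rounds, which we call a tick. A missing child is heard as sending zeros. Forwarding each bit on arrival gives part 1.

For part 2, let $h=\lfloor\log K\rfloor$ and send numbers least significant bit first. A player at level $\ell$ sends bit $j$ of her subtree's sum to her parent at tick $h-\ell+j$. She received her children's $j$th bits one tick earlier, and she keeps a carry. The root then broadcasts the total.

Prefix sums in preorder travel down in the same way. A player with value $y$ and prefix sum $o$ sends $o+y$ to her left child. To her right child she sends $o+y$ plus the left subtree's sum. The depth and the lengths of the numbers are $O(\log K)$. ∎

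#### A.2.4 Proof of Theorem 2

By Lemmas 5 and 6, a block takes $O(\log K)$ rounds. If someone is unnamed, nobody receives a nonzero number and everyone continues. Otherwise $n=N$, and everyone stops with correct output. By Lemma 4, the first $j$ blocks all fail with probability at most $2^{-j\log^2K}$. Take $j=\lceil\log(1/\delta)/\log^2K\rceil$. ∎

#### A.2.5 Proof of Corollary 1

Run RC, and apply Theorem 2 with $\delta/2$. Rank $i$ then owns the arms congruent to $i$ modulo $N$, of which there are between $1$ and $q=\lceil K/N\rceil$. She samples each of them $\lceil8\epsilon^{-2}\ln(4K/\delta)\rceil$ times, and spends any spare rounds on her own arms. With probability at least $1-\delta/2$, all estimates have error less than $\epsilon/4$.

On this event, some multiple of $\epsilon/2$ in $[0,1]$ separates the estimates of the top $N$ arms from the rest. For each such multiple, the players count the estimates above it using Lemma 6. They choose one with count $N$, which selects exactly the top arms. This takes $O(\epsilon^{-1}\log K)$ rounds.

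Each owner of a selected arm keeps one. The surplus selected arms are as numerous as the empty-handed players. Number both by prefix sums, so that each owner's surplus arms receive consecutive numbers.

In period $j\bmod q$, the owner of surplus arm $j$ sends its label to empty-handed player $j$ on virtual arm $j$. Senders and receivers are disjoint, and nobody sends two labels in one period. This takes $O(q\log K)$ rounds, after which every player has her own top arm. ∎

#### A.2.6 Proof of Lemma 7

Let $q(k,K)$ be the first probability. It equals $1/K$ for $k=1$ and $k=2$. For $3\le k<K$ we use induction on $k$. Let $\pi=\frac{k-1}K(1-\frac1K)^{k-2}\le\frac12$ be the probability that the last player shares her arm with exactly one other. The event can occur in two ways.

- She is on the bench, or shares an arm with at least two others. Then the other players satisfy the event by themselves, and she has at most $1+\lfloor(k-1)/2\rfloor\le K/2$ possible arms. This has probability at most $q(k-1,K)/2\le1/(2K)$.
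- She shares a non-bench arm with exactly one other, and the rest satisfy the event on the remaining arms. This has probability $\frac{K-1}K\,\pi\,q(k-2,K-1)\le1/(2K)$.

Now let $k=K$. The case $K=2$ is immediate. For $K\ge3$ we have $\pi=(1-1/K)^{K-1}\le4/9$. Split according to whether the last player has at least two companions or exactly one. The probability that nobody is alone is at most
$$\frac{K-1}{2K}\,q(K-1,K)+\pi\,q(K-2,K-1)\le\frac{K-1}{2K^2}+\frac4{9(K-1)}\le\frac1K .$$
The last inequality is equivalent to $K^2\ge9$. ∎

#### A.2.7 Proof of Theorem 3

For $s$ rounds, unnamed players pull uniformly random arms, including the bench, and named players pull the bench. An unnamed player who is alone takes the pair (round, arm) as her name, encoded in $\{1,\dots,sK\}$. Anyone unnamed at the end takes the name $0$. The names are distinct unless two players remain unnamed.

While at least two players are unnamed, Lemma 7 shows that a round produces no new name with conditional probability at most $1/K$. At most $K$ rounds produce new names. So the failure probability is at most
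$$\sum_{j\le K}\binom sjK^{-(s-j)}\le(sK+1)^KK^{-s}.$$

Suppose the names are distinct. The product of their pairwise differences has at most $K^2\log(sK)$ prime factors. So the names are distinct modulo one of the first $\lfloor K^2\log(sK)\rfloor+1$ primes.

For each of these primes $p$, hold a virtual round with $p$ virtual arms, in which every player pulls her name modulo $p$. Every player is alone at least once, and takes the first such pair (prime, residue) as her new name. The new names are distinct, and Lemma 5 turns them into ranks.

For fixed $K$, the new name space and the number of additional rounds are both $(\log s)^{O(1)}$. We can therefore take $s=t-o(t)$. ∎

### A.3 Lower Bound Proofs

#### A.3.1 Proof of Proposition 1

When $u\ge1$ players are standing, all of them sit in the next round with probability $u!/N^u\le1/N$. This proves the claims about $\tau$.

Let $U_t$ be the number standing after round $t$, so that $U_0=N$ and $B_t\ge U_t$. Given $U_t=u$, we have $U_{t+1}\ge Y$, where $Y$ counts the free chairs that nobody pulls. Each of the $u$ free chairs is unpulled with probability $p=(1-1/N)^u$. The identity $H_y=\int_0^1\frac{1-z^y}{1-z}\,dz$ and the empty-bins bound give
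$$\mathbb EH_Y\ge\int_0^p\frac{1-(1-w)^u}{w}\,dw\ge H_u-\ln\frac1p\ge H_u-\frac u{N-1}.$$
Summing over rounds gives $\sum_{t\ge0}\mathbb EU_t\ge(N-1)H_N$. Subtract $U_0=N$ to finish. ∎

#### A.3.2 Proof of Lemma 8

Let $A_t$ be the set of players whose states differ between the two runs at time $t$, so $|A_0|=1$. A player in $A_{t+1}\setminus A_t$ pulls the same arm in both runs, and is alone in exactly one of them. In the other run she has a companion from $A_t$.

That run and that companion determine the arm, and hence the player. So $|A_{t+1}\setminus A_t|\le2|A_t|$. ∎

#### A.3.3 Proof of Lemma 9

For $x$ and an ordered pair $i\ne j$, consider the *square* with corners $x,x^i,x^j,x^{ij}$. Restrict $h_p^t$ to this square. Call $p$ *constant*, of *type $i$*, of *type $j$*, or *double*, according to whether the restriction depends on neither coordinate, only on $i$, only on $j$, or on both. Her arm in round $t+1$ is a function of $h_p^t$.

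Call an arm *mixed* if, in round $t+1$, one of the following holds.

- **(M1)** A double player pulls it at some corner.
- **(M2)** At some corner, those who pull it consist of at least one player of type $i$, at least one of type $j$, and at most one constant player.

Define
$$W_t=\mathbb E\sum_{i\ne j}\#\{\text{double players}\},\qquad Z_t=\mathbb E\sum_{i\ne j}\#\{\text{mixed arms}\},\qquad Y_t=W_t+2N\cdot3^t.$$
If $i\ne j$ both lie in $S_p^t(x)$, then $p$ is double. Also $\sum_p|S_p^t(x)|\le2N\cdot3^t$, by Lemma 8. Hence
$$\mathbb E\sum_p|S_p^t(x)|^2\le Y_t.\tag{3}$$

**New double players arise only at mixed arms.** Suppose that $p$ is double at time $t+1$ but not at time $t$. By symmetry, assume that $h_p^t$ does not depend on $j$. Then there is a corner $z$ such that she pulls the same arm $a$ at $z$ and $z^j$, collides at $z$, and is alone at $z^j$. We show that $a$ is mixed.

Assume that (M1) fails. Her companions at $z$ do not pull $a$ at $z^j$, so they have type $j$. There are two cases.

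- If $p$ has type $i$, then (M2) holds at $z$.
- If $p$ is constant, she is the only constant player on $a$, because she is alone at $z^j$. Her new collision indicator also depends on $i$, so some player of type $i$ pulls $a$ at $z$ or at $z^i$. Her type-$j$ companions pull $a$ at both of these corners. So (M2) holds at one of them.

Thus every new double player is alone on a mixed arm at some corner. An arm has at most one lone player per corner, so
$$W_{t+1}\le W_t+4Z_t.\tag{4}$$

**There are few mixed arms.** Condition (M1) contributes at most $4W_t$ to $Z_t$.

For (M2), fix $z$ and an arm $a$. Let $P$ be the set of players who pull $a$ at $z$, listed by index. We may assume $|P|\ge2$. Put $\sigma_a=\max_{p\in P}|S_p^t(z)|$. We count the pairs $(i,j)$ for which (M2) holds at $z$. For such a pair and $p\in P$, we have $i\in S_p^t(z)$ exactly when $p$ has type $i$, and likewise for $j$.

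One of the first two members of $P$ is not constant. So one coordinate of the pair lies in the union of their two sets. There are two choices of which coordinate this is, and at most $2\sigma_a$ choices of its value. Say that it is $i$.

The set $\{p\in P:i\notin S_p^t(z)\}$ is now determined. It consists of at least one player of type $j$ and at most one constant player. So its first or second member has type $j$, which leaves at most $2\sigma_a$ choices of $j$.

There are thus at most $8\sigma_a^2$ pairs. Each player pulls only one arm at $z$, so $\sum_a\sigma_a^2\le\sum_p|S_p^t(z)|^2$. Each of the four corners of a square is uniformly distributed. Therefore (3) gives
$$Z_t\le4W_t+4\cdot8\,Y_t\le36\,Y_t.\tag{5}$$

By (4) and (5), $Y_{t+1}\le3Y_t+144Y_t$. Since $W_0=0$, we get $Y_t\le2N\cdot147^t$. With (3), this proves the first claim.

**Empty chairs.** Suppose that $a$ is empty at $x$ but not at $x^i$ or at $x^j$, where $i\ne j$. No constant player pulls it. Unless (M1) holds, its players at $x^i$ have type $i$ and its players at $x^j$ have type $j$. All of them pull it at $x^{ij}$, so (M2) holds there. Hence $\mathbb E\sum_ae_a^t(e_a^t-1)\le Z_t$.

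Lemma 8 gives $\sum_ae_a^t\le2N\cdot3^t$. Adding the two bounds gives $\mathbb E\sum_a(e_a^t)^2\le37Y_t$. ∎

#### A.3.4 Proof of Theorem 4

Condition on the shared randomness and on the table of rewards for all arms and rounds. Each player's private randomness now selects a deterministic strategy, which maps strings of collision indicators to arms. These strategies are independent and identically distributed. Extend them by a fixed rule to any histories on which they are undefined, so that they can be run with any number of players. It suffices to prove the bounds under this conditioning.

**Part (a).** Fix $2N$ strategies and let $x$ be uniform. Let $b$ be the expected number of unserved players in round $t$. At most $N-|x|+B_t$ chairs are empty in that round. Since $\mathbb E|x|=N$, the expected number of empty chairs is at most $b$.

Suppose that $x_i=1$. Removing player $i$ decreases the number of players on some arm in round $t$. There are two cases.

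- The arm is a chair $a$ with exactly one player. Then $a$ is empty under $x^i$, and $i$ is counted in $e_a^{t-1}(x^i)$.
- Otherwise, all players on that arm under $x$ are unserved. One of them, $p$, no longer pulls it, so $i\in S_p^{t-1}(x)$.

Sum over $i$, and use that $x\mapsto x^i$ preserves the uniform distribution. Cauchy–Schwarz and Lemma 9 give
$$N\le\mathbb E\sum_{p\text{ unserved}}|S_p^{t-1}(x)|+\mathbb E\sum_{a\text{ empty}}e_a^{t-1}(x)\le(1+\sqrt{37})\sqrt{b\cdot2N\cdot147^{t-1}} .$$
Since $2(1+\sqrt{37})^2<147$, we obtain $b\ge147^{-t}N$.

Now let $\beta(n)$ be the expectation of $B_t$ when $n$ players draw independent strategies. Averaging the last bound over the strategies gives $\mathbb E\beta(n)\ge147^{-t}N$ for $n\sim\mathrm{Bin}(2N,1/2)$.

Whether a player is served in round $t$ is determined by her strategy and her state at time $t$. So Lemma 8 gives $|\beta(n+1)-\beta(n)|\le3^t$. Since $\mathbb E|n-N|\le\sqrt N$,
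$$\beta(N)\ge147^{-t}N-3^t\sqrt N.$$

Replacing one of the $N$ strategies is a removal followed by an addition, so it changes $B_t$ by at most $2\cdot3^t$. The bounded differences inequality with $\lambda=3^tN^{2/3}$ gives the high-probability statement.

**Part (b).** Each strategy determines the $t$ arms that it would pull if it collided in every round. For two given players, these sequences are independent and identically distributed on a set of size $K^t$. By Cauchy–Schwarz, they coincide with probability at least $K^{-t}$. When they do, induction on the round shows that the two players collide in each of the first $t$ rounds, whatever the others do. Then $\tau>t$. ∎
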